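# Coincidence of approximate and limiting subdifferentials with deviating arguments, and hyperfiniteness on small sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani and Thibault proved that the limiting and approximate subdifferentials of a Lipschitz integral functional on an atomless $L^1$ coincide on a dense set exactly when the integrand is convex. We determine how far this extends to Lipschitz integrands that also depend on $x(\tau_1t),\dots,x(\tau_kt)$, where the $\tau_i$ are measure-preserving bijections of a standard atomless probability space. Dense coincidence always forces convexity in each finite set of variables along almost every orbit. This pointwise condition is sufficient for all integrands if and only if the $\tau_i$ are *hyperfinite on small sets*. Otherwise it is satisfied by an integrand, smooth in the state variables, whose functional has no limiting subgradient at any point. Two linear maps of the three-dimensional torus give an example. We also determine when coincidence forces convexity of the functional. Finally, we prove that the Bernoulli shift of every infinite finitely generated group is hyperfinite on small sets. For a nonamenable group, the pointwise criterion then remains exact although some nonconvex functionals satisfy it.

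**Key Words.** Subdifferential, Integral functional, Deviating argument, Hyperfiniteness, Bernoulli shift.

**AMS subject classification.** 49J52, 37A20.

## 1 Introduction

Variational problems with delays lead to costs of the form

$$I_f(x):=\int_T f\big(t,x(t),x(\tau_1t),\dots,x(\tau_kt)\big)\,d\mu,\qquad x\in L^1(T,\mathbf R^n).\tag{1}$$

Throughout this paper, $(T,\mu)$ is a standard atomless probability space, the *deviations* $\tau_i$ are measure-preserving Borel bijections, and $f(t,\cdot)$ is Lipschitz uniformly in $t$.

Without deviations, local minimizers of $I_f$ are global (Giner [8]) and limiting subgradients are Fenchel subgradients (Chieu [2]). Jourani and Thibault [13, Theorem 4.4] deduced that the limiting and approximate subdifferentials coincide on a dense set if and only if $f(t,\cdot)$ is convex for almost every $t$. Later formulae on Lebesgue spaces [9, 10] also concern integrands without deviations. The relaxation of (1) in weak topologies is studied in [22], but we know of no earlier comparison of the two subdifferentials for such functionals.

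Convexity of $f(t,\cdot)$ cannot be necessary for coincidence in (1), because adding $b(x(t))-b(x(\tau_1t))$ to the integrand leaves $I_f$ unchanged. The appropriate pointwise condition is *convexity along orbits*. One sums the integrand over an orbit of the $\tau_i$ and requires convexity in any finitely many of the values $x(s)$. We show that dense coincidence always implies this condition.

Our main result (Theorem 4.1) is a dichotomy for the converse. Call the deviations hyperfinite on small sets if every sufficiently small set breaks into finite pieces that do not interact, once a small proportion of it is deleted.

- If the deviations have this property, convexity along orbits implies coincidence at every point.
- If they do not, there is an integrand, convex along orbits and smooth in the state variables, for which the limiting subdifferential is empty at every point.

The other conclusion of [13], that coincidence forces convexity of $I_f$, is governed by a different property. For ergodic deviations it holds exactly when they are not strongly ergodic (Theorem 5.1 and Proposition 5.1). Both conclusions hold precisely in the hyperfinite case, and all four combinations occur. One deviation is always harmless, whereas two can destroy either conclusion.

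To separate the two properties, we prove that the Bernoulli shift of every infinite finitely generated group is hyperfinite on small sets (Theorem 6.1). The closest earlier result is due to Frączyk [6, Theorem 1.9], who quantified a theorem of Chifan and Ioana [3]. He treats exact groups and obtains pieces of uniformly bounded size, a conclusion that can fail for nonexact groups. The subdifferential problem requires only finite pieces, and for these no hypothesis on the group is needed.

Section 2 fixes the notation. Section 3 proves that convexity along orbits is necessary, and Section 4 contains the dichotomy. Section 5 deals with convexity of the functional. The last section treats Bernoulli shifts and toral automorphisms.

## 2 Background

Let $g$ be a Lipschitz function on a Banach space $X$. For $\varepsilon\ge0$, the set $\partial^F_\varepsilon g(x)$ consists of the $x^*\in X^*$ such that

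$$\liminf_{h\to0}\frac{g(x+h)-g(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon,$$

and $\partial^F:=\partial_0^F$. The limiting subdifferential $\partial_Lg(x)$ is the set of weak-star limits of sequences $x_j^*\in\partial^F_{\varepsilon_j}g(x_j)$ with $x_j\to x$ and $\varepsilon_j\downarrow0$. The approximate subdifferential is

$$\partial_Ag(x)=\bigcap_{\dim V<\infty}\ \operatorname*{Lim\,sup}_{y\to x}\ \partial^-g_{y+V}(y).$$

Here $g_{y+V}$ equals $g$ on $y+V$ and $+\infty$ elsewhere, $\partial^-$ is the Dini subdifferential, and the upper limit is the weak-star topological one. With $\partial^{\rm Fen}$ and $\partial_C$ denoting the Fenchel and Clarke subdifferentials, one has (see [11, 13])

$$\partial^{\rm Fen}g\subset\partial^Fg\subset\partial_Lg\subset\partial_Ag\subset\partial_Cg,\qquad \partial_Ag(x)\ne\emptyset.\tag{2}$$

We write $L^p=L^p(T,\mathbf R^n)$ and $\|\cdot\|=\|\cdot\|_1$. All subsets of $T$ are Borel. The support of $h$ is the set $\{h\neq0\}$ for a Borel representative.

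An *integrand* is a Borel function $f:T\times(\mathbf R^n)^{k+1}\to\mathbf R$ such that $f(\cdot,0)$ is integrable and $f(t,\cdot)$ is Lipschitz uniformly in $t$. We denote by $\gamma$ a Lipschitz constant of $I_f$ on $L^1$.

Let $k\geq1$, let $\tau_0$ be the identity, and let $\Gamma$ be the group generated by the $\tau_i$. Put

$$\Sigma=\{\tau_i\tau_j^{-1}:0\le i,j\le k\},\qquad d=k(k+1),\qquad A^+=\bigcup_{\sigma\in\Sigma}\sigma A .$$

Distinct points $s,t$ are *adjacent* if $s\in\Sigma t$. The *clusters* of $A$ are the connected components of the graph induced on $A$. Two sets $A,B$ are *separated* if $A^+\cap B=\emptyset$.

For each $t$, the points $\tau_0t,\dots,\tau_kt$ cannot meet two separated sets. Hence, if the $h_j$ have pairwise separated supports and $\sum\|h_j\|<\infty$, then

$$I_f\Big(x+\sum_jh_j\Big)-I_f(x)=\sum_j\big(I_f(x+h_j)-I_f(x)\big).\tag{3}$$

We use three standard facts from [15, 16].

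- **(F1)** A set with finite clusters contains a Borel set that meets each cluster exactly once.
- **(F2)** If $F(t)\subset\Gamma t$, $t\in B$, is a Borel family of pairwise disjoint finite sets and $v$ is integrable, then $\int_{\bigcup F(t)}v\,d\mu=\int_B\sum_{s\in F(t)}v(s)\,d\mu(t)$.
- **(F3)** For finite $\Lambda\subset\Gamma$, the space $T$ has a finite partition into sets $B$ such that the sets $\Lambda t$, $t\in B$, are pairwise disjoint. This follows from the finite Borel colouring of graphs of bounded degree.

We shall consider the following properties of the deviations.

- **(S)** *Hyperfiniteness on small sets.* For every $\varepsilon>0$ there is $\delta>0$ such that each $A$ with $\mu(A)\le\delta$ has a subset $Z$ for which $\mu(Z)\le\varepsilon\mu(A)$ and $A\setminus Z$ has finite clusters.
- **(D)** *Divisibility.* For every $\varepsilon>0$ there is $Z$ with $\mu(Z)\le\varepsilon$ such that $T\setminus Z$ is a countable union of pairwise separated sets of measure at most $\varepsilon$.
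- **(H)** *Hyperfiniteness.* For every $\varepsilon>0$ there is $Z$ with $\mu(Z)\le\varepsilon$ such that $T\setminus Z$ has finite clusters.

Property (H) is the usual hyperfiniteness of the orbit relation. It holds whenever $\Gamma$ is amenable [19].

## 3 Relationships between the limiting subdifferential and convexity along orbits

For a finite set $F\subset T$, put $N(F)=\bigcup_i\tau_i^{-1}F$. For $u:T\to\mathbf R^n$, put

$$H_F(u)=\sum_{s\in N(F)}f\big(s,u(\tau_0s),\dots,u(\tau_ks)\big).$$

This sum collects the terms involving $u|_F$, and it depends only on $u|_{F^+}$.

We say that $f$ is *convex along orbits* if, for almost every $t$ and every finite $F\subset\Gamma t$, the function $H_F$ is convex in $u|_F$ for all values of $u$ outside $F$. When every $\tau_i$ is the identity, this is the condition of [13].

**Lemma 3.1** *An integrand $f$ is convex along orbits if and only if*

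$$I_f(x+h)+I_f(x-h)\ge2I_f(x)\tag{4}$$

*for all $x,h\in L^1$ such that the support of $h$ has finite clusters. In that case $\lambda\mapsto I_f(x+\lambda h)$ is convex for such $x,h$.*

**Proof.** Suppose that $f$ is convex along orbits. Apply (F1) to the support of $h$ to obtain a set $B$, and let $C(t)$ be the cluster of $t\in B$. The sets $N(C(t))$ are pairwise disjoint, so (F2) gives

$$I_f(x+\lambda h)-I_f(x)=\int_B\big[H_{C(t)}(x+\lambda h)-H_{C(t)}(x)\big]\,d\mu(t).$$

This is convex in $\lambda$.

Conversely, assume (4) and fix a finite $\Lambda\subset\Gamma$. By (F3), partition $T$ into finitely many sets $B$ such that the sets $\Sigma\Lambda t$, $t\in B$, are pairwise disjoint. Refine the partition so that the relation $gt=g't$ on $\Sigma\Lambda$ does not depend on $t\in B$. All the pairs $\Lambda t\subset\Sigma\Lambda t$, $t\in B$, are then identified with one pair of finite sets $P_0\subset P$.

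Take $u,v\in(\mathbf Q^n)^P$ with $v=0$ outside $P_0$, and take $B'\subset B$. Let $x$ and $h$ be copies of $u$ and $v$ on each $\Sigma\Lambda t$, $t\in B'$, and zero elsewhere. The sets $\Lambda t$ are pairwise separated, so (4) and (F2) give

$$\int_{B'}\big[H_{\Lambda t}(u+v)+H_{\Lambda t}(u-v)-2H_{\Lambda t}(u)\big]\,d\mu(t)\ge0 .$$

Since $B'$ is arbitrary, the bracket is nonnegative almost everywhere on $B$. There are countably many choices of $\Lambda,u,v$, and $H_{\Lambda t}$ is continuous. Thus $f$ is convex along orbits. ■

Call $h\in L^1$ *splittable* if, for every $\delta>0$, there are countably many pairwise separated sets $A_j$ such that $|h|$ has integral at most $\delta$ over each $A_j$ and over $T\setminus\bigcup A_j$.

A function whose support has finite clusters is splittable. Indeed, with the notation of the preceding proof, the measure $\sum_{s\in C(t)}|h(s)|\,d\mu(t)$ on $B$ is finite and atomless, so $B$ can be partitioned into sets of arbitrarily small mass.

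The next lemma adapts the cutting argument behind [2, 8].

**Lemma 3.2** *If $x^*\in\partial_LI_f(x)$ and $h$ is splittable, then $I_f(x+h)\ge I_f(x)+\langle x^*,h\rangle$.*

**Proof.** Let $y^*\in\partial^F_\varepsilon I_f(y)$ and $\varepsilon'>\varepsilon$. For small $\delta$, apply the definition of $\partial_\varepsilon^F$ to each $h\mathbf 1_{A_j}$ and sum by (3). We obtain

$$I_f(y+h)-I_f(y)-\langle y^*,h\rangle\ge-\varepsilon'\|h\|-(\gamma+\|y^*\|_\infty)\delta .$$

Let $\delta\downarrow0$ and $\varepsilon'\downarrow\varepsilon$. Then pass to the limit along a sequence defining $x^*$. ■

**Proposition 3.1** *If $\partial_LI_f$ is nonempty on a dense subset of $L^1$, then $f$ is convex along orbits.*

**Proof.** Suppose that the support of $h$ has finite clusters. Lemma 3.2, applied to $\pm h$, gives (4) for a dense set of $x$. By continuity (4) holds for all $x$, and Lemma 3.1 applies. ■

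## 4 Coincidence and noncoincidence of the two subdifferentials

We now identify the deviations for which Proposition 3.1 has a converse.

**Theorem 4.1** *(a) If (S) holds and $f$ is convex along orbits, then*

$$\partial_LI_f(x)=\partial_AI_f(x)\qquad\forall x\in L^1 .$$

*(b) If (S) fails, then for every $n\ge1$ there is an integrand $f$, convex along orbits and with $f(t,\cdot)$ of class $C^\infty$, such that*

$$\partial_LI_f(x)=\emptyset\qquad\forall x\in L^1 .$$

The proof of (a) rests on two lemmas. The first separates a small perturbation into a uniformly small part and a part with finite clusters.

**Lemma 4.1** *Assume (S), and let $\varepsilon,r>0$. Every $h\in L^1$ of sufficiently small norm can be written as $h=h_0+h_1+h_2$, where*

- *$\|h_0\|\le\varepsilon\|h\|$;*
- *$h_1$ and $h_2$ are restrictions of $h$ to separated sets;*
- *$|h_1|\le r$, and the support of $h_2$ has finite clusters.*

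**Proof.** Fix $q>1$ with $d/q\le\varepsilon/3$, and an integer $N\ge\max(2,3/\varepsilon)$. Let $Z_1$ be the set of $t$ that have an adjacent point $s$ with $|h(s)|\ge q|h(t)|$. Then

$$\int_{Z_1}|h|\le \frac dq\|h\|\le\frac\varepsilon3\|h\| .$$

For some $a\in\{0,\dots,N-1\}$, the set

$$Z_2=\bigcup_{l\in\mathbf Z}\{q^{a+lN}\le|h|<q^{a+lN+1}\}$$

satisfies $\int_{Z_2}|h|\le\|h\|/N$. The rest of the support of $h$ is the union of the sets

$$A_l=\{q^{a+lN+1}\le|h|<q^{a+(l+1)N}\}\setminus Z_1 .$$

These are pairwise separated. Indeed, values of $|h|$ on two of them differ by a factor greater than $q$, and $Z_1$ has been removed.

Call $l$ *high* if $q^{a+(l+1)N}>r$. For such $l$ we have $\mu(A_l)\le q^N\|h\|/r$. Thus, when $\|h\|$ is small enough, (S) provides for every high $l$ a set $Y_l\subset A_l$ such that

$$\mu(Y_l)\le\tfrac\varepsilon3q^{-N}\mu(A_l)$$

and $A_l\setminus Y_l$ has finite clusters. Values of $|h|$ on $A_l$ differ by a factor of at most $q^N$, so $\int_{Y_l}|h|\le\frac\varepsilon3\int_{A_l}|h|$.

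Let $h_2$ be the restriction of $h$ to the union of the sets $A_l\setminus Y_l$ with $l$ high. Let $h_1$ be its restriction to the union of the other $A_l$. The remainder has norm at most $\varepsilon\|h\|$. ■

Call $y^*\in L^2$ an *$L^2$-proximal subgradient* of $I_f$ at $y\in L^1$ if, for some $c,r_0>0$,

$$I_f(y+h)-I_f(y)-\langle y^*,h\rangle\ge-c\|h\|_2^2\qquad\text{whenever }\|h\|_2\le r_0 .\tag{5}$$

This implies $\langle y^*,h\rangle\le\gamma\|h\|$ for all $h\in L^2$, and hence $\|y^*\|_\infty\le\gamma$.

**Lemma 4.2** *Every $x^*\in\partial_AI_f(x)$ is the weak-star limit of a sequence of $L^2$-proximal subgradients at points converging to $x$ in $L^1$.*

**Proof.** Let $V_j\subset L^\infty$ be increasing finite dimensional subspaces whose union is dense in $L^1$. Fix $j$, and let $P$ be the orthogonal projection of $L^2$ onto $V_j$.

By the definition of $\partial_A$, there are $y$ and $z^*\in\partial^-(I_f)_{y+V_j}(y)$ with $\|y-x\|<1/j$ and $\|P(z^*-x^*)\|_2<1/j$. Dini and Fréchet subgradients agree in finite dimension. Therefore $h\mapsto I_f(y+h)+\psi(h)$ has a local minimum at $0$ in $L^2$, where

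$$\psi(h)=-\langle Pz^*,h\rangle+j^{-1}\|Ph\|_2+\gamma\|h-Ph\|_2 .$$

We use the fuzzy sum rule [4, Chapter 1, Theorem 8.3]. It says that, arbitrarily near a local minimizer of a sum of two Lipschitz functions on a Hilbert space, the two functions have proximal subgradients whose sum is arbitrarily small.

Every subgradient $\zeta$ of the convex function $\psi$ satisfies $\|P(\zeta+z^*)\|_2\le1/j$. We thus obtain an $L^2$-proximal subgradient $y_j^*$ at a point $y_j$, with

$$\|y_j-x\|\le2/j,\qquad\|P(y_j^*-x^*)\|_2\le3/j .$$

Since $\|y_j^*\|_\infty\le\gamma$, the sequence $(y_j^*)$ converges weak-star to $x^*$. ■

**Proof of Theorem 4.1(a).** By (2) and Lemma 4.2, it suffices to show that (5) implies $y^*\in\partial^FI_f(y)$.

Let $\Delta(h)$ denote the left side of (5). This function is $2\gamma$-Lipschitz on $L^1$ and additive over separated supports. If $h$ is bounded and its support has finite clusters, Lemma 3.1 gives, for small $\lambda>0$,

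$$\Delta(h)\ge\Delta(\lambda h)/\lambda\ge-c\lambda\|h\|_2^2 .$$

Hence $\Delta(h)\ge0$. By truncation, this also holds without boundedness.

Given $\varepsilon>0$, apply Lemma 4.1 with $r=\min(r_0,\varepsilon/c)$. For $\|h\|$ small enough,

$$\Delta(h)\ge\Delta(h_1)+\Delta(h_2)-2\gamma\|h_0\|\ge-cr\|h\|-2\gamma\varepsilon\|h\|\ge-(1+2\gamma)\varepsilon\|h\| .\quad■$$

*What happens when (S) fails?* We first locate sets on which an isoperimetric inequality holds. Let $\mathcal C$ be either the class of sets with finite clusters, or the class of sets whose measure is at most a given positive number. Call $R$ *$(\eta,\mathcal C)$-expanding* if $\mu(R)>0$ and

$$\mu\big((R\cap B^+)\setminus B\big)\ge\eta\,\mu(B)\qquad\text{for all }B\in\mathcal C\text{ with }B\subset R .$$

The next two lemmas are versions of known arguments: exhaustion, as in [14, 18], and Cheeger's inequality. For related local spectral gap inequalities, see [1].

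**Lemma 4.3** *If $A$ contains no $(\eta,\mathcal C)$-expanding set, there is $Z\subset A$ with $\mu(Z)\le\eta\mu(A)$ such that $A\setminus Z$ is a countable union of pairwise separated members of $\mathcal C$.*

**Proof.** Put $R_0=A$. Given $R_m$, consider the sets $B\in\mathcal C$ with $B\subset R_m$ and

$$\mu\big((R_m\cap B^+)\setminus B\big)\le\eta\mu(B).$$

Choose one, $B_m$, whose measure is at least half the supremum of their measures. Put $R_{m+1}=R_m\setminus B_m^+$. The $B_m$ are pairwise separated, so $\mu(B_m)\to0$.

Suppose that $R=\bigcap R_m$ has positive measure. Since it is not expanding, some $B\in\mathcal C$ with $B\subset R$ satisfies $\mu((R\cap B^+)\setminus B)<\eta\mu(B)$. This $B$ has positive measure and is eligible at every sufficiently late step, which contradicts $\mu(B_m)\to0$.

Thus $R$ is null. The set $Z=A\setminus\bigcup B_m$ then has measure at most $\eta\sum\mu(B_m)\le\eta\mu(A)$. ■

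For scalar functions $u,v$, put $R_{ij}=\tau_i^{-1}R\cap\tau_j^{-1}R$ and

$$\mathcal E_R(u,v)=\sum_{0\le i<j\le k}\int_{R_{ij}}(u\circ\tau_i-u\circ\tau_j)(v\circ\tau_i-v\circ\tau_j)\,d\mu .$$

**Lemma 4.4** *If $R$ is $(\eta,\mathcal C)$-expanding and $u$ is bounded with support in $\mathcal C$, then*

$$\int_Ru^2\,d\mu\le\frac{2d}{\eta^2}\,\mathcal E_R(u,u).$$

**Proof.** For $r>0$, the set $B=R\cap\{u^2>r\}$ belongs to $\mathcal C$. Hence

$$\eta\mu(B)\le\sum_{i<j}\int_{R_{ij}}|\mathbf 1_B\circ\tau_i-\mathbf 1_B\circ\tau_j| .$$

Integrate in $r$ and use the Cauchy–Schwarz inequality. Since there are $d/2$ pairs $i<j$,

$$\eta\int_Ru^2\le\sum_{i<j}\int_{R_{ij}}|u^2\circ\tau_i-u^2\circ\tau_j|\le\mathcal E_R(u,u)^{1/2}\Big(2d\int_Ru^2\Big)^{1/2}.\quad■$$

We now turn this quadratic inequality into a Lipschitz functional on $L^1$. Fix two smooth functions on $\mathbf R$:

- an odd function $\beta$ with $0\le\beta'\le1$, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$;
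- a convex Lipschitz function $\varphi$ with $\varphi=0$ on $[-1,1]$ and $\varphi''\ge|\beta''|$.

When $n>1$, these functions act on the first coordinate, and scalar arguments are regarded as multiples of the first basis vector.

Given $R\subset T$ and $K>0$, put $M=2dK+1$ and

$$f_R(t,u)=\mathbf 1_R(t)\big(6M\varphi(u_0)-\beta(u_0)^2\big)+K\sum_{i<j}\mathbf 1_{R_{ij}}(t)\big(\beta(u_i)-\beta(u_j)\big)^2 .$$

Writing $Q_R(u,v)=K\mathcal E_R(u,v)-\int_Ruv$, the associated functional is

$$G_R(x)=6M\int_R\varphi(x)+Q_R\big(\beta(x),\beta(x)\big).$$

The integrand is smooth in $u$, with gradient bounded independently of $R$. It depends on $u_i$ only when $\tau_it\in R$. Consequently, for a constant $\gamma_K$ independent of $R$,

$$|G_R(x)-G_R(y)|\le\gamma_K\int_R|x-y|,\qquad G_R(0)=0,\qquad G_R(\pm\mathbf 1_R)=-\mu(R).\tag{6}$$

By dominated convergence, $\partial_CG_R(x)$ is the singleton $\{G_R'(x)\}$, where

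$$\langle G'_R(x),h\rangle=6M\int_R\varphi'(x)h+2Q_R\big(\beta(x),\beta'(x)h\big).$$

**Lemma 4.5** *Let $x,h\in L^1$ and $w=\beta(x+h)-\beta(x)$. Then*

$$G_R(x+h)-G_R(x)-\langle G_R'(x),h\rangle\ge Q_R(w,w).$$

**Proof.** Put

$$e=\varphi(x+h)-\varphi(x)-\varphi'(x)h,\qquad e'=w-\beta'(x)h .$$

Since $\varphi\pm\beta$ are convex, $|e'|\le e$. The left side of the asserted inequality equals

$$6M\int_Re+2Q_R(\beta(x),e')+Q_R(w,w).$$

We have $|Q_R(u,v)|\le M\|u\|_\infty\int_R|v|$ and $|\beta|\le3$. Hence the first two terms have a nonnegative sum. ■

**Proof of Theorem 4.1(b).** Let $\varepsilon>0$ be a number for which (S) fails, and let $\mathcal C$ be the class of sets with finite clusters. There are sets of arbitrarily small positive measure that cannot be brought into $\mathcal C$ by deleting a proportion at most $\varepsilon$. Choose such sets $A_j$, $j\ge1$, with

$$\sum_{l>j}\mu(A_l)\le\tfrac\varepsilon2\mu(A_j).$$

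The sets $A_j\setminus\bigcup_{l>j}A_l$ are pairwise disjoint. Each contains an $(\varepsilon/2,\mathcal C)$-expanding set $R_j$, since otherwise Lemma 4.3 would contradict the choice of $A_j$.

Take $K=8d/\varepsilon^2$, and define

$$\lambda_j=\frac1{j\,\mu(R_j)},\qquad f(t,u)=\sum_j\lambda_jf_{R_j}(t,u/\lambda_j).$$

For each $t$, at most $k+1$ terms are not identically zero. Thus $f$ is an integrand, smooth in $u$, and

$$I_f=\sum_jI_j,\qquad I_j(x)=\lambda_jG_{R_j}(x/\lambda_j).$$

If the support of $h$ has finite clusters, so does the support of the function $w$ in Lemma 4.5. Lemma 4.4 then gives $Q_{R_j}(w,w)\ge0$. Applying Lemma 4.5 to $\pm h$, we see that each $I_j$ satisfies (4). By Lemma 3.1, $f$ is convex along orbits.

Now fix any $x\in L^1$ and put $h_j=\lambda_j\mathbf 1_{R_j}$. Then $\|h_j\|=1/j$ and $I_j(\pm h_j)=-1/j$. Adding $\pm h_j$ affects only $I_j$, so (6) gives

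$$\frac{I_f(x+h_j)+I_f(x-h_j)-2I_f(x)}{\|h_j\|}\le-2+4\gamma_K\,j\int_{R_j}|x| .$$

Since $\sum_j\int_{R_j}|x|<\infty$, we have $\liminf_j j\int_{R_j}|x|=0$. The lower limit of the left side is therefore at most $-2$.

An element of $\partial^F_\theta I_f(x)$ would force this lower limit to be at least $-2\theta$. Hence $\partial^F_\theta I_f(x)=\emptyset$ for every $x$ and every $\theta<1$. It follows that $\partial_LI_f$ is empty everywhere. ■

Combining the theorem with Proposition 3.1 and (2), we obtain the extension of [13, Theorems 4.3 and 4.4] for Lipschitz integrands.

**Corollary 4.1** *Assume (S). For every integrand $f$, the following assertions are equivalent:*

*(a) $f$ is convex along orbits;*

*(b) $\partial_LI_f=\partial_AI_f$ on $L^1$;*

*(c) $\partial_LI_f=\partial_AI_f$ on a dense set;*

*(d) $\partial_LI_f$ is nonempty on a dense set.*

*If (S) fails, some integrand satisfies (a) and none of the other assertions.*

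## 5 Applications to convexity of the functional and to local minimizers

*Does coincidence still force $I_f$ to be convex?* The construction of Section 4 answers this question too.

**Theorem 5.1** *(a) If (D) holds, then $\partial_LI_f=\partial^{\rm Fen}I_f$ for every integrand $f$. In particular, local minimizers are global, and $\partial_LI_f=\partial_AI_f$ on a dense set if and only if $I_f$ is convex.*

*(b) If (D) fails, there is an integrand $f$ such that $\partial_LI_f=\partial_AI_f=\partial_CI_f$ everywhere and $I_f$ has a strict local minimizer that is not global. In particular, $I_f$ is not convex.*

**Proof.** (a) Under (D), every $h\in L^1$ is splittable, by absolute continuity of the integral. Lemma 3.2 gives the equality of subdifferentials. A local minimizer has $0$ as a Fréchet subgradient, and is therefore global.

Dense coincidence gives Fenchel subgradients on a dense set. Thus (4) holds for all $x$ and $h$, and $I_f$ is convex. Conversely, all the subdifferentials in (2) agree for a convex Lipschitz function.

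(b) Suppose that (D) fails for $\varepsilon$, and let $\mathcal C$ be the class of sets of measure at most $\varepsilon$. Lemma 4.3 provides an $(\varepsilon,\mathcal C)$-expanding set $R$. Put $K=4d/\varepsilon^2$.

For a bounded scalar function $w$, let $c=\|w\|/\varepsilon$ and $u=(|w|-c)_+$. The support of $u$ is in $\mathcal C$, and $\mathcal E_R(u,u)\le\mathcal E_R(w,w)$. By Lemma 4.4,

$$\int_Rw^2\le2\int_Ru^2+2c^2\le K\mathcal E_R(w,w)+2\varepsilon^{-2}\|w\|^2 .$$

Since $\beta$ is $1$-Lipschitz, Lemma 4.5 now yields

$$G_R(x+h)-G_R(x)-\langle G'_R(x),h\rangle\ge-2\varepsilon^{-2}\|h\|^2 .\tag{7}$$

Let $\theta=\mu(R)/2$ and $I_f=G_R+\theta\|\cdot\|$. The Clarke sum rule and (7) give

$$\partial_CI_f(x)\subset G'_R(x)+\theta\,\partial^{\rm Fen}\|\cdot\|(x)\subset\partial^FI_f(x).$$

The asserted coincidence follows from (2).

Since $G_R'(0)=0$, we have $I_f(h)\ge\theta\|h\|-2\varepsilon^{-2}\|h\|^2$. Thus $0$ is a strict local minimizer. It is not global, because $I_f(\mathbf 1_R)=(\theta-1)\mu(R)<0$. ■

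**Remark 5.1** Identify $T$ with $[0,1]$, and use the integrand of (b) in the Bolza problem of minimizing $|z(0)|+I_f(\dot z)$ over $W^{1,1}$. The endpoint cost is convex and the subdifferentials of $I_f$ coincide, yet $z=0$ is a local solution that is not global. Thus [13, Remark 6.1] does not extend to any deviations that violate (D).

**Corollary 5.1** *Dense coincidence, convexity along orbits and convexity of $I_f$ are equivalent for all integrands if and only if (H) holds.*

**Proof.** By Corollary 4.1 and Theorem 5.1, it suffices to show that (H) is the conjunction of (S) and (D).

Assume (H). For $\mu(A)>0$, applying it with $\varepsilon\mu(A)$ gives (S). Property (D) follows by partitioning the set provided by (F1) into small pieces and grouping the clusters accordingly.

Conversely, given $\varepsilon$, take $\delta$ from (S) and apply (D) with $\min(\varepsilon,\delta)$. Then apply (S) to each piece. The deleted set has measure at most $2\varepsilon$, and the remaining clusters are finite. ■

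Recall that an action is *strongly ergodic* if $\mu(A_m)(1-\mu(A_m))\to0$ whenever $\mu(A_m^+\setminus A_m)\to0$. The next proposition is essentially contained in [12].

**Proposition 5.1** *An ergodic action satisfies (D) if and only if it is not strongly ergodic.*

**Proof.** Under (D), some union $A$ of pieces has measure within $\varepsilon$ of $1/2$, and $A^+\setminus A\subset Z$. This excludes strong ergodicity.

Conversely, suppose that $\mu(A_m^+\setminus A_m)\to0$ and $\mu(A_m)\to\theta\in(0,1)$. Weak cluster points of $\mathbf 1_{A_m}$ are invariant, so ergodicity gives $\mathbf 1_{A_m}\to\theta$ weakly.

Fix $p$ with $\max(\theta,1-\theta)^p<\varepsilon$, and choose $m_1,\dots,m_p$ successively large. The cells of the partition generated by $A_{m_1},\dots,A_{m_p}$ then have measure at most $\varepsilon$. So does the set of points adjacent to another cell. Deleting that set proves (D). ■

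**Remark 5.2** Under either (S) or (D), dense coincidence implies coincidence everywhere. We leave this implication open when both properties fail.

## 6 Application to Bernoulli shifts and toral automorphisms

It remains to show that (S) is substantially weaker than hyperfiniteness. Let $\Gamma$ be an infinite group generated by $\tau_1,\dots,\tau_k$. Let $(Y,\nu)$ be a standard probability space, where $\nu$ is not a point mass. The Bernoulli shift on $(T,\mu)=(Y,\nu)^\Gamma$ is defined by $(\sigma t)_g=t_{\sigma^{-1}g}$. It is essentially free, and $\mu$ is atomless.

**Theorem 6.1** *Every such Bernoulli shift satisfies (S), with $\delta=\exp(-2d^2/\varepsilon^2)$.*

The idea of weighting coordinates by the information they carry about a small set is that of Frączyk's entropy support maps [6]. We obtain the weights from Föllmer's drift [5, 17].

Let $\Omega=C([0,1])^\Gamma$ carry the product $\mathbf P$ of Wiener measures, with completed natural filtration $(\mathcal F_s)$. For $\mathbf P(A)>0$, put $M^A_s=\mathbf P(A\mid\mathcal F_s)$. Martingale representation gives

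$$dM_s^A=\langle\phi^A_s,d\omega_s\rangle$$

for a unique predictable $\ell^2(\Gamma)$-valued process $\phi^A$. This follows from the finite dimensional theorem [20, Chapter V] by $L^2$ approximation.

Put $v^A=\phi^A/M^A$ where $M^A>0$, and $v^A=0$ elsewhere. Almost surely on $A$, the continuous martingale $M^A$ stays positive, so $v^A$ belongs to $\mathcal H=L^2([0,1],\ell^2(\Gamma))$. Uniqueness gives, for the coordinates of the drift,

$$v^A_{\sigma g}(\sigma\omega)=v_g^{\sigma^{-1}A}(\omega).\tag{8}$$

The following is Föllmer's entropy identity in the form we need.

**Lemma 6.1** *If $A\subset A'$ and $\mathbf P(A)>0$, then*

$$\int_A\|v^A-v^{A'}\|_{\mathcal H}^2\,d\mathbf P=2\,\mathbf P(A)\log\frac{\mathbf P(A')}{\mathbf P(A)} .$$

**Proof.** Work under $\mathbf P(\cdot\mid A)$. By Girsanov's theorem [20, Chapter VIII], the coordinates of $\tilde\omega_s=\omega_s-\int_0^sv^A_r\,dr$ are independent Brownian motions. Itô's formula for $X=\log(M^A/M^{A'})$ gives

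$$dX_s=\langle v_s^A-v_s^{A'},d\tilde\omega_s\rangle+\tfrac12|v_s^A-v_s^{A'}|^2\,ds .$$

We have $X\le0$, $X_1=0$ and $X_0=\log(\mathbf P(A)/\mathbf P(A'))$. Localization shows that the expectation of $\|v^A-v^{A'}\|^2_{\mathcal H}$ is at most $-2X_0$. The stochastic integral is therefore a true martingale. Taking expectations at time $1$ gives the identity. ■

**Proof of Theorem 6.1.** Let $\mathcal C$ be the class of sets with finite clusters. By Lemma 4.3, it suffices to show that an $(\varepsilon,\mathcal C)$-expanding set $R$ has measure $p>\exp(-2d^2/\varepsilon^2)$.

Put $R_t=\{g\in\Gamma:gt\in R\}$. We claim that, for almost every $t$ and every finite $\Lambda\subset R_t$,

$$|(R_t\cap\Sigma\Lambda)\setminus\Lambda|\ge\varepsilon|\Lambda| .\tag{9}$$

Otherwise, one fixed $\Lambda$ is contained in $R_t$ and violates (9) for all $t$ in a set $B$ of positive measure. By (F3) and freeness, we may assume that the sets $\Sigma\Lambda t$, $t\in B$, are pairwise disjoint copies of $\Sigma\Lambda$. Then $\Lambda B\subset R$ has finite clusters, and by (F2) it violates the expansion of $R$. This proves the claim.

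An $\ell^2$ function has finite superlevel sets. Hence the proof of Lemma 4.4, with counting measure, shows that every $w\in\ell^2(\Gamma)$ supported in $R_t$ satisfies

$$\sum_gw(g)^2\le\frac{2d}{\varepsilon^2}\sum_{i<j}\ \sum_{g:\,\tau_ig,\,\tau_jg\in R_t}\big(w(\tau_ig)-w(\tau_jg)\big)^2 .\tag{10}$$

The space $(Y,\nu)$ is a measurable image of Wiener space. Applying this map coordinatewise, we replace $R$ by its preimage in $\Omega$. This preserves $p$ and (10). Define

$$w_\omega(g)=\mathbf 1_R(g\omega)\,\|v^R_g(g\omega)\|_{L^2[0,1]} .$$

Since $v^\Omega=0$, invariance of $\mathbf P$ and Lemma 6.1 give

$$\int_\Omega\sum_gw_\omega(g)^2\,d\mathbf P=\int_R\|v^R\|^2_{\mathcal H}\,d\mathbf P=2p\log(1/p).\tag{11}$$

Fix $\sigma=\tau_i\tau_j^{-1}$ and put $A=R\cap\sigma^{-1}R$. By invariance, (8) and the triangle inequality,

$$\int_\Omega\sum_{g:\,g,\,\sigma g\in R_\omega}\big(w_\omega(\sigma g)-w_\omega(g)\big)^2d\mathbf P\le\int_A\|v^{\sigma^{-1}R}-v^R\|^2_{\mathcal H}\,d\mathbf P .$$

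The right side vanishes if $A$ is null. Otherwise, compare both drifts with $v^A$. Lemma 6.1 bounds the right side by

$$8\,\mathbf P(A)\log\frac p{\mathbf P(A)}\le\frac{8p}{e}\le3p .$$

Integrating (10) for $w=w_\omega$ and using (11), we obtain

$$2p\log(1/p)\le\frac{2d}{\varepsilon^2}\cdot\frac d2\cdot3p .$$

Thus $\log(1/p)\le3d^2/(2\varepsilon^2)$, as required. ■

**Corollary 6.1** *For the Bernoulli shift of any infinite finitely generated group, $\partial_LI_f=\partial_AI_f$ on a dense set, or equivalently everywhere, if and only if $f$ is convex along orbits. Coincidence forces convexity of $I_f$ for all $f$ if and only if the group is amenable.*

**Proof.** The first assertion follows from Theorem 6.1 and Corollary 4.1. For an amenable group, (H) holds. For a nonamenable group, the shift is strongly ergodic [21], so Proposition 5.1 and Theorem 5.1(b) apply. ■

The remaining combinations of (S) and (D) are realized on tori.

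**Example 6.1** A single deviation, or any finite family of commuting deviations, satisfies (H). This covers constant delays on the circle. In these cases the three conditions of Corollary 5.1 are equivalent.

**Example 6.2** On $\mathbf T^2$, let $\tau_1(a,b)=(a+b,b)$ and $\tau_2(a,b)=(a,a+b)$. By the spectral gap inequality of Gabber and Galil [7], there is $K$ such that

$$\int w^2\le K\mathcal E_T(w,w)+\Big(\int w\Big)^2\qquad\text{for all scalar }w\in L^2 .$$

Thus (D) fails, and hence so does (H). Lemma 4.5 shows that the nonconvex functional $G_T$ satisfies $\partial_LG_T=\partial_AG_T$ everywhere.

Now let the same maps act on $\mathbf T^3$ by fixing the third coordinate. The slabs $\mathbf T^2\times J$ are invariant, so (D) holds. Property (S) fails: applied to a thin slab, it would give (H) on $\mathbf T^2$ by Fubini's theorem. Theorem 4.1(b) therefore applies with just two linear deviations.

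Moreover, the integrand $f_T$ does not depend on $t$, and it gives the same functions $H_F$ on corresponding orbits of the two tori. On $\mathbf T^3$ its functional is still nonconvex by (6), so dense coincidence fails by Theorem 5.1(a). Consequently, no condition on the orbit sums alone can characterize coincidence for all deviations.

**Example 6.3** Let the six elementary transvections generating $SL_3(\mathbf Z)$ act on $\mathbf T^3$. Property (S) fails, because it already fails for the two deviations of Example 6.2. The action is ergodic and the group has property (T), so the action is strongly ergodic [21]. Hence (D) fails too, and neither conclusion of [13] extends to this system.
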